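# Decoding Stacked Denoising Autoencoders by Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

The decoding theorem of Sonoda and Murata is revisited. It identifies a stacked denoising autoencoder, followed by its decoders, with a composition of denoising autoencoders in the ground space. We derive this identity in two equations, under weaker hypotheses, from the fact that a linear map commutes with a weighted mean. The statement needs one correction. The factors are uniquely determined, and the heat kernel formula originally assigned to them is false in general, whatever diffusion coefficient is chosen. We give the correct factors, show that they are Bayes optimal denoisers, and recover a heat kernel formula when the feature set is flat.

## 1 Introduction

A denoising autoencoder (DAE) learns to recover a data point from a corrupted copy. Stacking trains each new DAE on the hidden features of the previous one, so that every layer acts on a different space. The main theorem of Sonoda and Murata [2016, Theorem 3.1], hereafter SM, brings all the layers back to the input space. For encoders $h^\ell$ and linear decoders $k^\ell$ that satisfy injectivity conditions, it states that

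$$
(k^0\circ\cdots\circ k^L)\circ(h^L\circ\cdots\circ h^0)=\Phi_L\circ\cdots\circ\Phi_0, \tag{1}
$$

where $\Phi_n$ is an anisotropic DAE trained for the output distribution of the preceding factors.

We ask how little is needed to prove (1). The answer rests on two observations. First, a DAE can be written either through a gradient or as a weighted mean. Gradients and heat kernels are awkward to move between spaces, whereas a linear decoder passes straight through a mean. Second, the product of the decoders is itself linear, so that a layer can be moved to the input space in a single step.

The calculation also exposes an error. If "anisotropic DAE" is read literally as the formula printed in SM, Section 2.3, then the theorem is false (Section 3.4), and we do not claim that version. We prove (1) for every stack allowed by the hypotheses of SM, with the same distributions and with the only factors for which it can hold. The proof is in Section 3.1 and uses nothing beyond the definitions in Section 2.

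### 1.1 Related Work

The DAE is due to Vincent et al. [2008], and its weighted mean form to Alain and Bengio [2014]. The passage to the gradient form is Tweedie's formula [Efron, 2011]. Bengio et al. [2013] treated general corruption processes. Kernel-weighted means are the basis of mean-shift [Fukunaga and Hostetler, 1975]; see Song [2026] for their relation to DAEs.

SM prove (1) through a triangular array of intermediate DAEs linked by $L(L+1)/2$ conjugacies. Their conjugacy lemma uses a change of variables for Hausdorff measure, a transformation of the diffusion operator, and uniqueness for a parabolic equation. The journal version [Sonoda and Murata, 2019, Section 6.4] also proceeds by repeated use of a conjugacy theorem (Theorem 9 there). We know of no other proof. We keep two ideas from SM: inverting the decoder on the feature set, and telescoping by conjugacy. The array and the three analytic steps are not needed. Statement and equation numbers attributed to SM refer to the 2016 version.

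Moving a linear map through a posterior mean is a familiar device. For example, Wang [2026, Appendix B.1] uses it for data on an isometrically embedded subspace. Here, we apply it to curved feature sets and non-isometric decoders. Esteban-Casadevall et al. [2026, Appendix C] discuss, in another setting, how a mean-shift direction can differ from a score.

## 2 Preliminaries

All spaces are Euclidean. The data distribution $p_0$ is any Borel probability measure on $\mathbb R^m$, and $f_\sharp p$ is the pushforward of $p$ by $f$. We fix a noise variance $t>0$; nothing changes if it depends on the layer. The heat kernel of $\partial_t u=\nabla\cdot(D\nabla u)$ is written $W_t(x,y;D)$.

### 2.1 Denoising Autoencoder

The DAE trained for a random vector $Z$ is the regression function of $Z$ on $Z+\varepsilon$, where $\varepsilon\sim\mathcal N(0,tI)$ is independent of $Z$. By Bayes' rule, it is

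$$
\Phi(z)=\frac{\mathbb E\big[Z\,e^{-|z-Z|^2/2t}\big]}{\mathbb E\big[e^{-|z-Z|^2/2t}\big]}. \tag{2}
$$

For each $z$, both integrands are bounded and the denominator is positive. Hence, (2) requires neither a density nor moments.

### 2.2 Anisotropic Denoising Autoencoder

We introduce anisotropy through the distance in (2). For a metric $d$ on a set that carries $p$, put

$$
\Phi[p,d](x):=\frac{\int y\,e^{-d(x,y)^2/2t}\,p(dy)}{\int e^{-d(x,y)^2/2t}\,p(dy)}. \tag{3}
$$

For example, let $d(x,y)^2=(x-y)^\top D^{-1}(x-y)$ with a constant positive definite $D$. Then, the weight is proportional to $W_{t/2}(x,y;D)$. Since $tD\nabla_xW_{t/2}=(y-x)W_{t/2}$, we have

$$
\Phi[p,d](x)=x+tD\,\nabla\log\int W_{t/2}(x,y;D)\,p(dy), \tag{4}
$$

which is the DAE for the noise $\mathcal N(0,tD)$.

**Remark on the definition.** SM use instead the expression

$$
x+t\,\nabla\log\int W_t(x,y;D)\,p(dy), \tag{5}
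$$

which agrees with (2) at $D=I/2$. Our correction consists of replacing (5) by (3).

### 2.3 Stacked Denoising Autoencoder

Let $H^0=\mathbb R^m$ and $Z^0\sim p_0$. Recursively, the DAE $\Phi^\ell$ trained for $Z^\ell$ is factored as $\Phi^\ell=k^\ell\circ h^\ell$, with an encoder $h^\ell:H^\ell\to H^{\ell+1}$ and a linear decoder $k^\ell:H^{\ell+1}\to H^\ell$. The next feature is $Z^{\ell+1}:=h^\ell(Z^\ell)$. Write

$$
e_n:=h^{n-1}\circ\cdots\circ h^0,\qquad K_n:=k^0\circ\cdots\circ k^{n-1},\qquad e_0=K_0=\mathrm{Id}.
$$

The feature $Z^n$ lies in the feature set $S_n:=e_n(\mathbb R^m)$. The decoded feature $X_n:=K_nZ^n$ lies in $M_n:=K_n(S_n)$, and its law is denoted by $p_n$. In SM, $S_n$, $M_n$, and $p_n$ are called $M^n_n$, $M^0_n$, and $p^0_n$.

As in SM, each $h^\ell$ is assumed continuous on $S_\ell$. This serves only for measurability. It makes $S_n$ $\sigma$-compact, and hence also $K_n(C\cap S_n)$ for every closed set $C$. Thus, the inverse of $K_n|_{S_n}$ is Borel whenever it exists.

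## 3 Decoding Stacked Denoising Autoencoders

### 3.1 Decoding

SM assume that every encoder is injective on its feature set, and that every decoder is injective on each partially decoded feature set. The latter condition makes $K_n|_{S_n}$ a composition of injections, which is all that we need.

**Theorem 3.1.** *Suppose that $K_n|_{S_n}$ is injective for $0\le n\le L$, with inverse $g_n:M_n\to S_n$. Put*

$$
d_n(x,y):=|g_n(x)-g_n(y)|,\qquad \Phi_n:=\Phi[p_n,d_n].
$$

*Then, $\Phi_n$ maps $M_n$ onto $M_{n+1}$, $\Phi_{n\sharp}p_n=p_{n+1}$, and (1) holds on $\mathbb R^m$.*

**Proof.** For $z\in S_n$, we have $|z-Z^n|=d_n(K_nz,X_n)$. Applying the linear map $K_n$ to (2) therefore gives

$$
K_n\Phi^n(z)=\frac{\mathbb E\big[X_n\,e^{-d_n(K_nz,X_n)^2/2t}\big]}{\mathbb E\big[e^{-d_n(K_nz,X_n)^2/2t}\big]}=\Phi_n(K_nz). \tag{6}
$$

Since $k^n\circ h^n=\Phi^n$, it follows that

$$
K_{n+1}\circ e_{n+1}=K_n\circ\Phi^n\circ e_n=\Phi_n\circ(K_n\circ e_n). \tag{7}
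$$

Hence, $\Phi_n(M_n)=M_{n+1}$ and $\Phi_n(X_n)=X_{n+1}$. Induction from $K_0\circ e_0=\mathrm{Id}$ gives (1). ∎

The rest of this section relates the factors to those of SM.

### 3.2 Topological Conjugacy

Equation (6) conjugates the $n$-th layer directly to the ground space. The intermediate conjugacies of SM follow from the same calculation. Replacing $K_n$ by $k^\ell\cdots k^{n-1}$, which is also injective on $S_n$, we obtain a map $\Phi^\ell_n$ of the form (3) in $H^\ell$. Then,

$$
k^\ell\circ\Phi^{\ell+1}_n=\Phi^\ell_n\circ k^\ell\quad\text{on } k^{\ell+1}\cdots k^{n-1}(S_n),
$$

because both sides send $k^{\ell+1}\cdots k^{n-1}z$ to $k^\ell\cdots k^{n-1}\Phi^n(z)$.

The next proposition shows that there is no freedom in the factors, and that they are DAEs in the original sense of regression on a corrupted input.

**Proposition 3.2.** *Under the hypothesis of Theorem 3.1, the following hold.*

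*(i) If maps $F_0,\dots,F_L$ satisfy $K_{n+1}\circ e_{n+1}=F_n\circ\cdots\circ F_0$ at every depth $n\le L$, then $F_n=\Phi_n$ on $M_n$.*

*(ii) There is a corruption $\tilde X_n\in\mathbb R^m$ of $X_n$ such that $\Phi_n(x)=\mathbb E[X_n\mid\tilde X_n=x]$ for $p_n$-almost every $x$.*

**Proof.** (i) We have $F_n\circ K_n\circ e_n=K_{n+1}\circ e_{n+1}$. Compare this with (7).

(ii) Let $w(x,y):=e^{-d_n(x,y)^2/2t}\in(0,1]$, and fix a mask value $x_*$ that is not an atom of $p_n$. Draw an independent copy $X'$ of $X_n$. As in rejection sampling, set $\tilde X_n:=X'$ with probability $w(X',X_n)$, and $\tilde X_n:=x_*$ otherwise. On $\{x\ne x_*\}$, the joint law of $(\tilde X_n,X_n)$ is $w(x,y)\,p_n(dx)\,p_n(dy)$. Thus, the law of $X_n$ given $\tilde X_n=x$ is proportional to $w(x,y)\,p_n(dy)$, and its mean is $\Phi_n(x)$. ∎

### 3.3 Heat Kernel Representation

When the feature set is flat, the factor is a DAE with additive Gaussian noise.

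**Corollary 3.3.** *Suppose in addition that $S_n$ lies in a translate of a subspace $V$ that $K_n$ maps bijectively onto $\mathbb R^m$. Let $P$ be the orthogonal projection onto $V$, and put $D_n:=K_nPK_n^\top$. Then,*

$$
\Phi_n(x)=x+tD_n\nabla\log\int W_{t/2}(x,y;D_n)\,p_n(dy),\qquad x\in M_n.
$$

**Proof.** Put $A:=K_n|_V$. Then, $g_n(x)-g_n(y)=A^{-1}(x-y)$ and $AA^\top=D_n$. Hence, $d_n(x,y)^2=(x-y)^\top D_n^{-1}(x-y)$, and (4) applies. ∎

For $V=(\ker K_n)^\perp$, we obtain $D_n=K_nK_n^\top$, the coefficient produced by the recursion of SM.

**Remark on intrinsic and continuous layers.** One may also read SM as letting heat diffuse only along the feature set. Suppose that $S_n$ is a smooth submanifold, that $K_n$ maps it diffeomorphically onto an open set, and that the layer (2) is replaced by

$$
\Phi^n(z)=z+t\,\mathrm{grad}\log\mathbb E\big[W^{S_n}_{t/2}(z,Z^n)\big],
$$

with the Riemannian gradient and minimal heat kernel of $S_n$. Give $M_n$ the Riemannian metric $G:=(g_n')^\top g_n'$, where a prime denotes the Jacobian matrix. Then, $K_n|_{S_n}$ is an isometry, so it preserves heat kernels and gradients. Being linear, $K_n$ is also its own differential. Hence, $K_n\circ\Phi^n=\Phi_n\circ K_n$ on $S_n$ with

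$$
\Phi_n(x)=x+t\,G(x)^{-1}\nabla\log\int W^{G}_{t/2}(x,y)\,p_n(dy),
$$

and (7) again gives (1). For the same reason, a continuous layer $\dot z=\mathrm{grad}\log\rho_s(z)$, where $\rho_s$ is the current density on $S_n$, decodes to $\dot x=G^{-1}\nabla\log(\rho_s\circ g_n)(x)$. This is the continuous DAE of $(M_n,G)$.

### 3.4 The Correction Is Necessary

Take $m=1$, $t=1$, and $p_0=\mathcal N(0,1)$, for which (2) is $z\mapsto z/2$. The maps $h^0=h^1=\mathrm{Id}$ and $k^0=k^1=\frac12\mathrm{Id}$ form a stack that satisfies every hypothesis of SM. Here, $p_1=\mathcal N(0,\frac14)$, and (1) forces $\Phi_1(y)=y/2$. However, the recursion of SM transports the coefficient $\frac12$ to $D=\frac18$, for which (5) is

$$
y-\frac{y}{\frac14+2D}=-y.
$$

**Remark on normalization.** SM start their recursion from $D=I$, although the ordinary DAE is (5) with $D=I/2$. Taken at face value, this makes each layer the average of $\mathrm{Id}$ and an ordinary DAE of variance $2t$. Such averaging preserves (6), so Theorem 3.1 holds with the factors averaged in the same way. The example also persists: with $k^0=k^1=\frac23\mathrm{Id}$, the true factor is $2y/3$, whereas (5) with $D=\frac49$ gives $y/4$.

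Two steps in the original argument are at fault. Equation (24) of SM replaces $k^\ell\nabla_{H^{\ell+1}}$ by $\nabla_{H^\ell}$, which loses the matrix in front of the gradient. Equation (27) of SM treats the restriction of an ambient heat kernel to the feature set as a heat kernel, which neglects the normal derivatives.

For curved feature sets, it is not enough to restore the matrix or to choose another diffusion operator. See Appendix A for the proof.

**Proposition 3.4.** *There is a two-layer stack on $\mathbb R^2$, with Gaussian data and smooth encoders, that satisfies all the hypotheses of SM, Theorem 3.1, and whose factor $\Phi_1$ cannot be written as*

$$
\Phi_1(x)=x+B(x)\nabla u(x)
$$

*with $u\in C^2$ and $B$ continuous, symmetric, and positive definite.*

## 4 Continuous Denoising Autoencoder Reverses Diffusion

The other principal result of SM, their Theorem 4.1, is independent of decoding. We include it for completeness and claim no novelty. The argument is the standard weak derivation of the continuity equation [Ambrosio et al., 2008, Section 8.1], an equation that Sonoda and Murata [2017] already used for this purpose.

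A continuous DAE is a flow $\varphi_s$ whose pushforwards $\rho_s:=\varphi_{s\sharp}p_0$ have positive $C^1$ densities and which satisfies

$$
\varphi_s(x)=x+\int_0^s\nabla\log\rho_r(\varphi_r(x))\,dr.
$$

**Theorem 4.1.** *If $\nabla\rho$ is locally integrable on $[0,T]\times\mathbb R^m$, then $\partial_s\rho_s=-\Delta\rho_s$ in the sense of distributions.*

**Proof.** For $\psi\in C_c^\infty(\mathbb R^m)$, the chain rule, Fubini's theorem, and integration by parts give

$$
\int\psi\,(\rho_s-\rho_0)
=\int_0^s\mathbb E\big[(\nabla\psi\cdot\nabla\log\rho_r)(\varphi_r(Z^0))\big]dr
=\int_0^s\!\!\int\nabla\psi\cdot\nabla\rho_r\,dx\,dr
=-\int_0^s\!\!\int\rho_r\,\Delta\psi\,dx\,dr.\qquad∎
$$

## 5 Discussions

We derived the decoding identity from linearity of the expectation (6) and a one-step recursion (7). No differential equation, change-of-variables formula, or manifold structure enters the proof. Injectivity of the encoders and the existence of a data density were not assumed.

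Why does decoding work? A DAE outputs a mean of features, and a linear decoder turns it into the mean of the decoded features with the same weights.

What does a deep layer contribute? It contributes a metric. Seen from the ground space, the $n$-th layer performs one mean-shift step on the current data distribution, with distances measured between the $n$-th features. For flat feature sets, this step is a preconditioned score step (Corollary 3.3). For curved feature sets, it can also rotate the data around a fixed point, which no such score step can do (Proposition 3.4).

## A Proof of Proposition 3.4

Identify $\mathbb R^2$ with $\mathbb C$. Take $t=1$ and $p_0=\mathcal N(0,I)$, so that $\Phi^0(x)=x/2$. For $\delta>0$, put

$$
f(y):=\frac{y}{1-i|y|^2},\qquad g(y):=(y,\delta f(y))\in\mathbb C^2.
$$

The map $f$ is smooth, with $|f|^2\le\frac12$ and bounded real Jacobian $f'$. Define a stack with $H^1=H^2=\mathbb C^2$ by

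$$
h^0(x):=g(x/2),\qquad k^0(y,w):=y,\qquad h^1:=\Phi^1,\qquad k^1:=\mathrm{Id}.
$$

Then, $g_1=g$ and $p_1=\mathcal N(0,I/4)$. By Theorem 3.1, $\Phi_1=k^0\circ h^1\circ g$, and $\Phi_1(x)$ is the mean of

$$
\pi_x(dy)\propto e^{-\delta^2|f(x)-f(y)|^2/2}\,\mathcal N(x/5,I/5)(dy).
$$

The Gaussian tails permit differentiation under the integral. With $Y\sim\pi_x$, this gives

$$
\Phi_1'(x)=\mathrm{Cov}(Y,Y)+\delta^2\,\mathrm{Cov}(Y,f(Y))\,f'(x). \tag{8}
$$

**Verification of the hypotheses.** The density of $\pi_x$ with respect to $\mathcal N(x/5,I/5)$ lies in $[e^{-\delta^2},e^{\delta^2}]$. Since $f$ and $f'$ are bounded, (8) tends to $I/5$ uniformly in $x$ as $\delta\to0$. Fix $\delta>0$ such that $\|\Phi_1'-I/5\|\le1/10$ everywhere. Then,

$$
|\Phi_1(x)-\Phi_1(y)|\ge|x-y|/10,
$$

so $k^0\circ h^1\circ g$ is injective. Consequently, $h^1$ is injective on $S_1=g(\mathbb C)$, and $k^0$ is injective on $k^1(S_2)=h^1(S_1)$. The maps $h^0$, $k^0|_{S_1}$, and $k^1$ are injective by construction, and both encoders are smooth.

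**Calculation at the origin.** We have $f(0)=0$ and $f'(0)=I$. Since $|f|$ is radial, $\pi_0$ is rotation invariant. Hence, $Y$, $f(Y)$, $Y^2$, and $Yf(Y)$ have mean zero under $\pi_0$. In particular, $\Phi_1(0)=0$. Writing the real inner product as $\langle a,v\rangle=(\bar av+a\bar v)/2$, we find from (8) that

$$
\Phi_1'(0)v=\mathbb E\big[Y\langle Y+\delta^2f(Y),v\rangle\big]=\lambda v,
\qquad
\lambda:=\frac12\,\mathbb E\left[|Y|^2+\frac{\delta^2|Y|^2}{1+i|Y|^2}\right].
$$

Here,

$$
\operatorname{Im}\lambda=-\frac{\delta^2}{2}\,\mathbb E\left[\frac{|Y|^4}{1+|Y|^4}\right]<0.
$$

Thus, the real matrix $\Phi_1'(0)-I$ has the nonreal eigenvalues $\lambda-1$ and $\bar\lambda-1$.

Suppose now that $\Phi_1=\mathrm{Id}+B\nabla u$. Then, $\Phi_1(0)=0$ gives $\nabla u(0)=0$, and the continuity of $B$ gives $\Phi_1'(0)-I=B(0)\nabla^2u(0)$. This matrix is similar to the symmetric matrix $B(0)^{1/2}\nabla^2u(0)B(0)^{1/2}$, so its eigenvalues are real. This is a contradiction. ∎

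## References

G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *Journal of Machine Learning Research*, 15:3743–3773, 2014.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

Y. Bengio, L. Yao, G. Alain, and P. Vincent. Generalized denoising auto-encoders as generative models. In *Advances in Neural Information Processing Systems 26*, pages 899–907, 2013.

B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

M. Esteban-Casadevall, J. Carrasco-Pollo, M. Welling, J.-W. van de Meent, E. J. Bekkers, and F. Eijkelboom. Kernel-gradient drifting models. arXiv:2605.10727, 2026.

K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 21(1):32–40, 1975.

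C. Song. The general theory of localization methods. arXiv:2605.20635, 2026.

S. Sonoda and N. Murata. Decoding stacked denoising autoencoders. arXiv:1605.02832v1, 2016.

S. Sonoda and N. Murata. Transportation analysis of denoising autoencoders: a novel method for analyzing deep neural networks. arXiv:1712.04145, 2017.

S. Sonoda and N. Murata. Transport analysis of infinitely deep neural network. *Journal of Machine Learning Research*, 20(2):1–52, 2019.

P. Vincent, H. Larochelle, Y. Bengio, and P.-A. Manzagol. Extracting and composing robust features with denoising autoencoders. In *Proceedings of the 25th International Conference on Machine Learning*, pages 1096–1103, 2008.

R. Wang. Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.
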